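# Sharp approximate affine invariance of the Log-Hilbert-Schmidt metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Log-Hilbert-Schmidt (Log-HS) metric of Minh, San Biagio and Murino yields positive definite Gaussian kernels, but it is not invariant under congruences $A\mapsto TAT^*$. This paper determines exactly how much invariance is lost. For every invertible unitized Hilbert-Schmidt operator $T$, the Lipschitz constant of the congruence equals the condition number $\|T\|\|T^{-1}\|$, in every dimension at least two and with no restriction on the conditioning of the operators compared. We then prove a matching lower bound in infinite dimensions. Among all metrics whose Gaussian kernels are positive definite at every bandwidth and which are comparable to the Log-HS metric on commuting pairs, none has a smaller worst-case constant, for any bound on the condition number. We also obtain sharp constants, independent of the regularization, for replacing the kernel of an RKHS covariance operator by an equivalent kernel. Finally, every other Schatten norm gives a strictly larger dimension-free constant, and this constant is infinite exactly for the trace and operator norms.

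## 1 Introduction and motivation

Two properties are commonly sought in a distance between covariance matrices. One is invariance under $A\mapsto TAT^*$, so that the distance does not depend on the linear coordinates of the features. The other is positive definiteness of the associated Gaussian kernels. The affine-invariant metric [3, 15] has the first property. The Log-Euclidean metric [1] and its infinite-dimensional extension, the Log-HS metric [16], have the second.

It is natural to ask how far the Log-HS metric is from invariance, and whether another construction could keep its kernels and come closer. The question is most pressing for the operators of [16]. They act on an infinite-dimensional space and are regularized by $\gamma=10^{-8}$, so bounds that depend on dimension or conditioning say little about them.

**Our contributions:** Write $\kappa(T)=\|T\|\|T^{-1}\|$. For positive definite $A,B$ with Hilbert-Schmidt difference, we prove

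$$\|\log(TAT^*)-\log(TBT^*)\|_{\rm HS}\le\kappa(T)\,\|\log A-\log B\|_{\rm HS}.\tag{1}$$

The constant is optimal for every bounded invertible $T$ (Theorems 1 and 2). A regularized version shows that equivalent kernels give equivalent Log-HS distances between samples, with sharp constants independent of the data and of $\gamma$ (Theorem 3).

We then show that two natural ways of improving (1) fail. In infinite dimensions, no metric that keeps the Gaussian kernels at all bandwidths, and keeps the commuting distances up to a constant, has a smaller worst-case factor (Theorem 4). Replacing the Hilbert-Schmidt norm by any other Schatten norm strictly increases the dimension-free factor (Theorem 5).

**Related work:** Invariance of the Log-Euclidean metric under scaled orthogonal maps [1] is the case $\kappa(T)=1$ of (1). General congruences are used to choose or learn a reference point in [2, 20].

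The closest quantitative result we know is that of Sharon and Wendland [19, Theorem 3.3]. For matrices of condition number at most $e^w$, they show that the ratio of the affine-invariant distance to the Log-Euclidean distance lies between $1$ and $\sinh(w/2)/(w/2)$. This gives (1) with that constant in place of $\kappa(T)$. Their constant is unbounded in $w$, and is about $540$ at condition number $10^8$ even when $T$ is nearly orthogonal. We know of no earlier bound independent of $A$ and $B$.

Geodesic Gaussian kernels on curved manifolds cannot be positive definite at all bandwidths [9]. That result excludes the affine-invariant metric itself, whereas Theorem 4 gives the exact threshold for approximately invariant metrics.

Our upper bound uses an integral of inverses, in the tradition of Donoghue [7] and Petz [17], applied to the metric tensor studied in [10]. Our lower bound compares two random perturbations through a Poincaré inequality, a strategy going back to Enflo [8]; see also [13]. The use of random signs for Schatten norms is modeled on the interpolation method of [12].

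**Organization:** Section 2 fixes notation. Section 3 gives the exact constants for the Log-HS metric, and Section 4 gives the lower bounds for its alternatives. The theorems are proved in the Supplementary Material, which follows the references.

## 2 Background

**Positive definite operators:** Let $\mathcal H$ be a real separable Hilbert space with $\dim\mathcal H\ge2$. Let $\mathbb P(\mathcal H)$ be the set of bounded self-adjoint operators bounded below by a positive multiple of $I$. Let $\mathcal G(\mathcal H)$ be the group of invertible operators $\lambda I+S$ with $\lambda\ne0$ and $S\in{\rm HS}(\mathcal H)$. This group acts by congruence on

$$\Sigma(\mathcal H)=\mathcal G(\mathcal H)\cap\mathbb P(\mathcal H).$$

In finite dimensions, $\mathcal G(\mathcal H)$ contains every invertible matrix.

**The two metrics:** If $\dim\mathcal H<\infty$, then $d_{\rm logHS}(A,B)=\|\log A-\log B\|_{\rm HS}$. If $\dim\mathcal H=\infty$, each element of $\Sigma(\mathcal H)$ has a unique form $\gamma A$ with $\gamma>0$ and $A-I\in{\rm HS}(\mathcal H)$. By [16, Theorem 2],

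$$d^2_{\rm logHS}(\gamma A,\mu B)=\|\log A-\log B\|_{\rm HS}^2+(\log\gamma-\log\mu)^2.\tag{2}$$

In both cases, the affine-invariant distance on $\Sigma(\mathcal H)$ is

$$d_{\rm aff}(A,B)=d_{\rm logHS}(I,A^{-1/2}BA^{-1/2}).$$

**Covariance operators:** Let $K$ be a positive definite kernel with separable RKHS $\mathcal H_K$ and feature map $\Phi$. For a sample $\mathbf x=(x_1,\dots,x_m)$ with mean feature $\bar\Phi$, put

$$C^K_{\mathbf x}=\frac1m\sum_{i=1}^m(\Phi(x_i)-\bar\Phi)\otimes(\Phi(x_i)-\bar\Phi).$$

We write $K\preceq K'$ if every Gram matrix of $K'-K$ is positive semidefinite.

## 3 Log-Hilbert-Schmidt metric under congruences

### 3.1 The general setting

The first theorem covers both unregularized operators and operators that are regularized after the change of coordinates.

**Theorem 1.** *Let $T$ be a bounded invertible operator on $\mathcal H$ and let $\gamma\ge0$. Set*

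$$\Lambda=\kappa(T)\ \text{ if }\gamma=0,\qquad \Lambda=\max\{\kappa(T),\|T\|^2\}\ \text{ if }\gamma>0.$$

*Let $A,B$ be bounded positive semidefinite operators with $A-B\in{\rm HS}(\mathcal H)$, and assume $A,B\in\mathbb P(\mathcal H)$ if $\gamma=0$. Then*

$$\|\log(TAT^*+\gamma I)-\log(TBT^*+\gamma I)\|_{\rm HS}\le\Lambda\,\|\log(A+\gamma I)-\log(B+\gamma I)\|_{\rm HS}.\tag{3}$$

*For every $T$ and every $\gamma$, the constant $\Lambda$ is the smallest possible.*

On $\Sigma(\mathcal H)$ this takes the following form.

**Theorem 2.** *For every $T\in\mathcal G(\mathcal H)$, the infimum and supremum of*

$$\frac{d_{\rm logHS}(TAT^*,TBT^*)}{d_{\rm logHS}(A,B)}$$

*over distinct $A,B\in\Sigma(\mathcal H)$ are $1/\kappa(T)$ and $\kappa(T)$, respectively.*

Taking $T=A^{-1/2}$ or $T=B^{-1/2}$ gives a comparison that needs only one operator to be well conditioned.

**Corollary 1.** *For $A,B\in\Sigma(\mathcal H)$,*

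$$d_{\rm aff}(A,B)\le\min\{\kappa(A),\kappa(B)\}^{1/2}\,d_{\rm logHS}(A,B).$$

The bound of [19] uses the larger condition number. It is better by a logarithmic factor when the two condition numbers agree, but it diverges when just one of them grows.

**Change of reference point:** The metrics of [2, 20] have the form $d_{\rm logHS}(G^{-1/2}AG^{-1/2},G^{-1/2}BG^{-1/2})$. By Theorem 2, the worst-case factor by which distances change when $G$ is replaced by $G'$ is exactly $\kappa(G^{-1/2}G'G^{-1/2})^{1/2}$.

### 3.2 Regularized covariance operators

For samples $\mathbf x,\mathbf y$ and $\gamma,\mu>0$, write

$$D_K=d_{\rm logHS}(C^K_{\mathbf x}+\gamma I,\ C^K_{\mathbf y}+\mu I).$$

**Theorem 3.** *Let $\alpha K\preceq K'\preceq\beta K$ with $0<\alpha\le\beta$. Assume that $\gamma=\mu$ or $\dim\mathcal H_K=\infty$. Then, for all samples,*

$$\min\{\alpha,\sqrt{\alpha/\beta}\}\,D_K\le D_{K'}\le\max\{\beta,\sqrt{\beta/\alpha}\}\,D_K.\tag{4}$$

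*Neither constant can be improved as a function of $(\alpha,\beta)$, even when $K$ is a Gaussian kernel, $\gamma=\mu$, and each sample has two points.*

**Example:** The kernel $\exp(-\|x-y\|/\sigma)$ on $\mathbb R^n$ has spectral density proportional to $\sigma^n(1+\sigma^2\|\xi\|^2)^{-(n+1)/2}$. Replacing $\sigma$ by $\rho\sigma$, with $\rho\ge1$, multiplies this density by a factor in $[\rho^{-1},\rho^n]$. Every Log-HS distance therefore changes by a factor in $[\rho^{-(n+1)/2},\rho^n]$, however small the regularization. Gaussian kernels of different bandwidths are not equivalent, so the theorem does not compare them with each other.

## 4 Lower bounds for other metrics

### 4.1 Metrics with positive definite kernels

Let $\dim\mathcal H=\infty$, and let $\Sigma_0$ consist of those $A\in\mathbb P(\mathcal H)$ for which $A-I$ has finite rank. Consider symmetric functions $d:\Sigma_0\times\Sigma_0\to[0,\infty)$ with the following two properties.

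**(A) Positive definite kernels:** For some $q>0$, the kernel $\exp(-d^q/\sigma^2)$ is positive definite for every $\sigma>0$.

**(B) Commuting distances:** For some $C\ge1$ and all commuting $A,B\in\Sigma_0$,

$$C^{-1}d_{\rm logHS}(A,B)\le d(A,B)\le C\,d_{\rm logHS}(A,B).$$

The Log-HS metric has both properties [16, Corollary 1]. So does $(d_{\rm logHS}^2+h^2)^{1/2}$ for any $h\le d_{\rm aff}$ induced by a map into a Hilbert space. We assume no smoothness, orthogonal invariance or triangle inequality.

For $\kappa>1$, let $\omega_d(\kappa)\in[1,\infty]$ be the least constant such that

$$d(TAT^*,TBT^*)\le\omega_d(\kappa)\,d(A,B)$$

for all $A,B\in\Sigma_0$ and all invertible $T$ with $T-I$ of finite rank and $\kappa(T)\le\kappa$. Restricting to finite rank only strengthens the following lower bound.

**Theorem 4.** *Let $\dim\mathcal H=\infty$. If $d$ satisfies (A) and (B), then*

$$\omega_d(\kappa)\ge\kappa\qquad\text{for every }\kappa>1.$$

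*The Log-HS metric attains equality for every $\kappa>1$.*

The bound does not depend on $C$ or $q$. Thus allowing an arbitrarily large constant error on commuting pairs gains nothing. Both hypotheses are needed: $d_{\rm aff}$ satisfies (B), the discrete metric satisfies (A), and both are exactly invariant.

### 4.2 Other Schatten norms

For $1\le p\le\infty$, let $\omega_p(\kappa)$ be the least constant such that

$$\|\log(TAT^*)-\log(TBT^*)\|_p\le\omega_p(\kappa)\,\|\log A-\log B\|_p$$

for real positive definite matrices $A,B$ of every size and all $T$ with $\kappa(T)\le\kappa$. Theorem 1 gives $\omega_2(\kappa)=\kappa$.

**Theorem 5.** *Let $\kappa>1$.*

1. *We have $\omega_1(\kappa)=\omega_\infty(\kappa)=\infty$, even if $T$ is required to be diagonal.*
2. *If $1<p<\infty$ and $p\ne2$, then $\kappa<\omega_p(\kappa)\le C_p\kappa$, where $C_p$ depends only on $p$.*

## Conclusion and future work

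A congruence changes Log-HS distances by at most its condition number, and this factor is sharp. In infinite dimensions, the worst-case factor cannot be lowered while (A) and (B) are retained. Theorem 4 does not address metrics designed for one fixed finite dimension, or kernels required to be positive definite at only one bandwidth. We leave these cases open, together with the exact value of $\omega_p$ for $p\notin\{1,2,\infty\}$.

# Supplementary Material

## S1 Proofs for Section 3

Let $L_AZ=AZ$ and $R_BZ=ZB$ on ${\rm HS}(\mathcal H)$. For self-adjoint $A,B$, these are commuting self-adjoint operators. Since $L_{A'}R_{B'}-L_AR_B=L_{A'-A}R_{B'}+L_AR_{B'-B}$,

$$0\le A\le A',\quad 0\le B\le B'\quad\Longrightarrow\quad L_AR_B\le L_{A'}R_{B'}.\tag{5}$$

For $A,B\in\mathbb P(\mathcal H)$, the resolvent formula reads

$$\log A-\log B=\int_0^\infty(A+sI)^{-1}(A-B)(B+sI)^{-1}\,ds.\tag{6}$$

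It shows that the logarithm is continuously differentiable under Hilbert-Schmidt perturbations, with

$$D\log_A(E)=\ell(L_A,R_A)E,\qquad \ell(x,y)=\frac{\log x-\log y}{x-y},\quad \ell(x,x)=\frac1x.$$

Squaring does not preserve operator inequalities, so we need a representation of $\ell^2$ itself.

**Lemma 1.** *For $x,y>0$,*

$$\ell(x,y)^2=\int_0^\infty\frac{2\theta\tanh(\theta/2)}{x^2+y^2+2xy\cosh\theta}\,d\theta.$$

*Proof.* By symmetry and continuity, assume $t=\log(x/y)>0$. Substituting $v=e^\theta$ gives

$$\int_0^\infty\frac{\sinh t\,d\theta}{\cosh t+\cosh\theta}=\int_1^\infty\Big(\frac1{v+e^{-t}}-\frac1{v+e^t}\Big)dv=t.$$

Integrating in $t$ from $0$, we obtain $\int_0^\infty f(\theta)\,d\theta=t^2/2$, where

$$f(\theta)=\log\frac{\cosh t+\cosh\theta}{1+\cosh\theta}.$$

The function $f$ decays exponentially, so integration by parts gives

$$\frac{t^2}2=-\int_0^\infty\theta f'(\theta)\,d\theta=\int_0^\infty\frac{(\cosh t-1)\,\theta\tanh(\theta/2)}{\cosh t+\cosh\theta}\,d\theta.$$

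Now substitute $\cosh t=(x^2+y^2)/(2xy)$. ∎

### Proof of Theorem 1

**Step 1: the two derivatives.** Let $A\in\mathbb P(\mathcal H)$, and let $E$ be self-adjoint and Hilbert-Schmidt. Put

$$Z=A^{-1/2}EA^{-1/2},\qquad \tilde A=A^{1/2}T^*TA^{1/2}.$$

The polar decomposition is $TA^{1/2}=U\tilde A^{1/2}$ with $U$ orthogonal. Hence $TAT^*=U\tilde AU^*$ and $TET^*=U\tilde A^{1/2}Z\tilde A^{1/2}U^*$. With $\varphi(a,b)=\sqrt{ab}\,\ell(a+\gamma,b+\gamma)$, it follows that

$$\begin{aligned}D\log_{A+\gamma I}(E)&=\varphi(L_A,R_A)Z,\\ D\log_{TAT^*+\gamma I}(TET^*)&=U\big[\varphi(L_{\tilde A},R_{\tilde A})Z\big]U^*.\end{aligned}\tag{7}$$

**Step 2: comparison.** By Lemma 1,

$$\varphi(a,b)^2=\int_0^\infty\frac{2\theta\tanh(\theta/2)}{w_\theta(a,b)}\,d\theta,$$

where

$$w_\theta(a,b)=\frac ab+\frac ba+2\cosh\theta+2(1+\cosh\theta)\Big(\frac\gamma a+\frac\gamma b+\frac{\gamma^2}{ab}\Big).$$

The integral converges uniformly in $a,b$, since $w_\theta\ge2\cosh\theta$.

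From $\|T^{-1}\|^{-2}I\le T^*T\le\|T\|^2I$ we get

$$\tilde A\ge\|T^{-1}\|^{-2}A,\qquad \tilde A^{-1}\ge\|T\|^{-2}A^{-1}.$$

By (5), each of the six terms of $w_\theta(L_{\tilde A},R_{\tilde A})$ dominates a multiple of the corresponding term of $w_\theta(L_A,R_A)$. In order, the multiples are

$$\kappa(T)^{-2},\quad\kappa(T)^{-2},\quad1,\quad\|T\|^{-2},\quad\|T\|^{-2},\quad\|T\|^{-4}.$$

The last three terms are absent if $\gamma=0$. In either case,

$$w_\theta(L_{\tilde A},R_{\tilde A})\ge\Lambda^{-2}w_\theta(L_A,R_A).$$

Inverting and integrating gives $\varphi(L_{\tilde A},R_{\tilde A})^2\le\Lambda^2\varphi(L_A,R_A)^2$. By (7),

$$\|D\log_{TAT^*+\gamma I}(TET^*)\|_{\rm HS}\le\Lambda\,\|D\log_{A+\gamma I}(E)\|_{\rm HS}.\tag{8}$$

**Step 3: integration.** Suppose first that $A,B\ge\eta I$ with $\eta>0$. Set

$$X=\log(A+\gamma I),\qquad Y=\log(B+\gamma I)-X,\qquad A_s=e^{X+sY}-\gamma I.$$

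By (6), $Y$ is Hilbert-Schmidt. For $0\le s\le1$ we have $X+sY\ge\log(\eta+\gamma)I$, so $A_s\ge\eta I$. The derivative

$$\dot A_s=\int_0^1e^{r(X+sY)}\,Y\,e^{(1-r)(X+sY)}\,dr$$

is continuous in Hilbert-Schmidt norm and satisfies $D\log_{A_s+\gamma I}(\dot A_s)=Y$. By (8), the curve $s\mapsto\log(TA_sT^*+\gamma I)$ has speed at most $\Lambda\|Y\|_{\rm HS}$. This proves (3) for such $A,B$.

If $\gamma>0$ and $A,B$ are only semidefinite, apply this to $A+\eta I$ and $B+\eta I$. Both sides of (3) converge as $\eta\to0$, by (6) and dominated convergence.

**Step 4: sharpness.** Let $P_w$ be the orthogonal projection onto the line through $w\ne0$. For $s>0$,

$$\log(sI+r\,w\otimes w)=(\log s)I+\log(1+r\|w\|^2/s)P_w.\tag{9}$$

Any $S\in\mathbb P(\mathcal H)$ lies between two positive multiples of $I$. Operator monotonicity of the logarithm therefore gives $\log(S+r\,w\otimes w)/\log r\to P_w$ in operator norm as $r\to\infty$.

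Take $c=1$ if $\gamma=0$ and $c=0$ otherwise. For nonparallel $u,v$, let

$$A=cI+r\,u\otimes u,\qquad B=cI+r\,v\otimes v.$$

Divide (3) by $\log r$. By (9), the norm on the right tends to $\|P_u-P_v\|_{\rm HS}=\sqrt2\sin\angle(u,v)$. The Hilbert-Schmidt norm is lower semicontinuous under operator norm convergence, so the lower limit on the left is at least $\sqrt2\sin\angle(Tu,Tv)$. Any valid constant is thus at least

$$\frac{\sin\angle(Tu,Tv)}{\sin\angle(u,v)}.\tag{10}$$

Choose a plane on which $T$ has singular values $s_1\ge s_2$ with $s_1/s_2$ arbitrarily close to $\kappa(T)$. Let $e_1,e_2$ be the corresponding right singular vectors. For $u=e_2$ and $v=e_2+\epsilon e_1$, the ratio (10) tends to $s_1/s_2$ as $\epsilon\to0$.

Finally, if $\gamma>0$, take $B=0$ and $A=r\,u\otimes u$ with $\|u\|=1$. As $r\to0$, the ratio of the two norms in (3) tends to $\|Tu\|^2$, whose supremum is $\|T\|^2$. ∎

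### Proof of Theorem 2

In finite dimensions, the supremum is given by Theorem 1 with $\gamma=0$. In infinite dimensions, write $T=\lambda T_1$ with $T_1-I$ Hilbert-Schmidt. The congruence leaves the scalar term in (2) unchanged, and Theorem 1 applied to $T_1$ bounds the other term. Since $\kappa(T_1)=\kappa(T)\ge1$, the supremum is at most $\kappa(T)$. The pairs in Step 4 belong to $\Sigma(\mathcal H)$ and have zero scalar term in (2), so equality holds. Applying this result to $T^{-1}$ gives the infimum. ∎

### Proof of Theorem 3

Let $\Phi'$ be the feature map of $K'$. The hypothesis says that, for all finite sums,

$$\alpha\Big\|\sum_i c_i\Phi(x_i)\Big\|^2\le\Big\|\sum_i c_i\Phi'(x_i)\Big\|^2\le\beta\Big\|\sum_i c_i\Phi(x_i)\Big\|^2.$$

Thus $\Phi(x)\mapsto\Phi'(x)$ extends to an invertible $T:\mathcal H_K\to\mathcal H_{K'}$ with $\alpha I\le T^*T\le\beta I$ and $C^{K'}_{\mathbf x}=TC^K_{\mathbf x}T^*$. Identify the two spaces through the polar factor of $T$.

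For $\gamma=\mu$, the upper bound in (4) follows from (3), whose proof also covers dimension one. For arbitrary $\gamma,\mu$ in infinite dimensions, apply (3) with regularization $1$ to $C^K_{\mathbf x}/\gamma$ and $C^K_{\mathbf y}/\mu$, and use (2). Exchanging $K$ and $K'$ gives the lower bound.

For sharpness, let $K$ be Gaussian and $\gamma=\mu$. Take $\mathbf x=(x_0,x_1)$ and $\mathbf y=(x_0,y_1)$ with $x_0,x_1,y_1$ distinct. The covariance operators are $u\otimes u/4$ and $v\otimes v/4$, where

$$u=\Phi(x_1)-\Phi(x_0),\qquad v=\Phi(y_1)-\Phi(x_0).$$

These vectors are not parallel, because Gaussian features of distinct points are linearly independent.

If $K'=cK$, then $D_{K'}/D_K\to c$ as $\gamma\to\infty$. This yields the values $\alpha$ and $\beta$.

Next, let $T$ equal $\sqrt\alpha$ on the line through $u$ and $\sqrt\beta$ on $u^\perp$, and put $K'(x,y)=\langle T\Phi(x),T\Phi(y)\rangle$. By (9), $D_{K'}/D_K$ tends to (10) as $\gamma\to0$. Here $\tan\angle(Tu,Tv)=\sqrt{\beta/\alpha}\,\tan\angle(u,v)$, so (10) tends to $\sqrt{\beta/\alpha}$ as $y_1\to x_1$. Exchanging the two eigenvalues of $T$ yields $\sqrt{\alpha/\beta}$. ∎

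## S2 Proof of Theorem 4

We compare two perturbations of a Gaussian matrix. One is small in every direction, and the other has rank one.

Fix $k\ge2$. Let $G,Z$ be $k\times k$ matrices of independent standard Gaussians, and let $u$ be uniform on the unit sphere of $\mathbb R^k$, all independent. With $\rho=1-1/k$, put

$$G'=\rho G+\sqrt{1-\rho^2}\,Z,\qquad G''=G(I-uu^T)+Zuu^T.$$

**Lemma 2.** *For every bounded continuous map $f$ from $\mathbb R^{k\times k}$ to a Hilbert space,*

$$\mathbb E\|f(G)-f(G')\|^2\le5\,\mathbb E\|f(G)-f(G'')\|^2.$$

*Proof.* By summing over coordinates, we may assume that $f$ is real-valued. The Hermite expansion [11, Chapter 4] associates to $f$ symmetric tensors $f_n\in(\mathbb R^{k\times k})^{\otimes n}$ with the following property. If $G,\hat G$ are jointly Gaussian, each standard, with symmetric cross-covariance $Q$, then

$$\mathbb E|f(G)-f(\hat G)|^2=2\sum_{n\ge1}\langle f_n,(I-Q^{\otimes n})f_n\rangle.$$

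For $G'$ we have $Q=\rho I$, and $1-\rho^n\le\min\{1,n/k\}$. Conditionally on $u$, the matrix $G''$ is standard Gaussian and $Q=I\otimes(I-uu^T)$. With $x=n/k$, it therefore suffices to prove

$$I-\mathbb E(I-uu^T)^{\otimes n}\ge\tfrac15\min\{1,x\}\,I\quad\text{on }(\mathbb R^k)^{\otimes n}.\tag{11}$$

Let $N=\sum_{i=1}^n(uu^T)^{(i)}$, where the superscript indicates the tensor factor. This is a sum of commuting projections, and $(I-uu^T)^{\otimes n}$ is the projection onto its kernel. Since $2z-z^2\le1$ for real $z$, we have for every real $\lambda$

$$I-(I-uu^T)^{\otimes n}\ge2\lambda N-\lambda^2N^2.\tag{12}$$

Clearly $\mathbb EN=xI$. In terms of matrix units, put $S=\sum_{a,b}e_{ab}\otimes e_{ba}$ and $V=\sum_{a,b}e_{ab}\otimes e_{ab}$. The fourth moments of the sphere give

$$\mathbb EN^2=xI+\frac1{k(k+2)}\sum_{i\ne j}\big(I+S^{(ij)}+V^{(ij)}\big).$$

The operator $S$ exchanges two tensor factors, so $S\le I$. The operators $J_{ab}=\sum_i(e_{ab}-e_{ba})^{(i)}$ are skew-symmetric, so

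$$0\le-\frac12\sum_{a,b}J_{ab}^2=n(k-1)I+\sum_{i\ne j}\big(S^{(ij)}-V^{(ij)}\big).$$

Thus $\sum_{i\ne j}V^{(ij)}\le(nk+n^2)I$, and consequently $\mathbb EN^2\le(2x+3x^2)I$.

Take expectations in (12) with $\lambda=1/(2+3x)$. The left side of (11) is then at least $\frac{x}{2+3x}I$, which proves (11). ∎

Fix a copy of $\mathbb R^k\oplus\mathbb R^k$ in $\mathcal H$. Let $P(G)$ be the orthogonal projection onto $\{(z,Gz/\sqrt k):z\in\mathbb R^k\}$, and set

$$A(G)=I+(k-1)P(G)\in\Sigma_0.$$

This operator has condition number $k$.

**Lemma 3.** *There is an absolute constant $c_0>0$ such that, for $k\ge32$,*

$$\Pr\big[d_{\rm aff}(A(G),A(G'))\ge c_0\sqrt k\,\big]\ge\tfrac12.$$

*Proof.* For a standard Gaussian $k\times l$ matrix with $l\le k$, each of the events

$$s_{\max}>\sqrt k+\sqrt l+t,\qquad s_{\min}<\sqrt k-\sqrt l-t$$

has probability at most $e^{-t^2/2}$ [6, Theorem II.13]. The entries of $G-G'$ are independent centered Gaussians of variance $2/k$. Let $W$ be the span of the first $\lfloor k/4\rfloor$ coordinate vectors. With probability at least $1-2e^{-k/2}-e^{-k/32}\ge1/2$,

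$$\|G\|,\|G'\|\le3\sqrt k,\qquad\|(G-G')z\|^2\ge\|z\|^2/8\quad\text{for all }z\in W.$$

Work on this event. For $z\in W$, put $v=(z,Gz/\sqrt k)$, so that $\|v\|^2\le10\|z\|^2$. The map $(z_1,z_2)\mapsto z_2-G'z_1/\sqrt k$ has norm at most $\sqrt{10}$ and vanishes on the range of $P(G')$. Hence

$$\|(I-P(G'))v\|^2\ge\frac{\|(G-G')z\|^2}{10k}\ge\frac{\|v\|^2}{800k}.$$

Now $A(G')^{-1}=k^{-1}I+(1-k^{-1})(I-P(G'))$, while $A(G)^{-1}v=v/k$. Therefore

$$\langle A(G')^{-1}v,v\rangle\ge\big(1+\tfrac1{1600}\big)\langle A(G)^{-1}v,v\rangle.$$

By the min-max principle, $A(G)^{1/2}A(G')^{-1}A(G)^{1/2}$ has at least $\lfloor k/4\rfloor$ eigenvalues that are at least $1+1/1600$. The distance is thus at least $\sqrt{\lfloor k/4\rfloor}\,\log(1+1/1600)$. ∎

**Completion of the proof.** Fix $\kappa>1$. We may assume that $\omega=\omega_d(\kappa)$ is finite. By (B), $d$ vanishes on the diagonal. By (A) and Schoenberg's theorem [18], there is a map $F$ into a Hilbert space with

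$$\|F(A)-F(B)\|^2=d(A,B)^q.$$

Let $j$ be a large integer and put $k=\lfloor\kappa^{2j}\rfloor\ge32$. If $A\in\Sigma_0$ has condition number $k$, then $A^{\pm1/(2j)}$ are finite-rank perturbations of $I$ with condition number at most $\kappa$. Applying them $j$ times carries the pair $(A,B)$ to the commuting pair $(I,A^{-1/2}BA^{-1/2})$ and back. By (B),

$$(C\omega^j)^{-1}d_{\rm aff}(A,B)\le d(A,B)\le C\omega^jd_{\rm aff}(A,B)\qquad\text{for all }B\in\Sigma_0.\tag{13}$$

The upper bound shows that $f(G)=F(A(G))$ is bounded and continuous. The lower bound and Lemma 3 give

$$\mathbb E\|f(G)-f(G')\|^2\ge\frac12\Big(\frac{c_0\sqrt k}{C\omega^j}\Big)^q.\tag{14}$$

On the other hand, $G$ and $G''$ agree on $u^\perp$. The ranges of $P(G)$ and $P(G'')$ therefore share a subspace of dimension $k-1$. Let $P_0$ be the projection onto it. The operator $I+(k-1)P_0$ commutes with both $A(G)$ and $A(G'')$, and has Log-HS distance $\log k$ from each. By (B) and the triangle inequality in the Hilbert space,

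$$\|f(G)-f(G'')\|^2\le4(C\log k)^q.\tag{15}$$

Combining (14), (15) and Lemma 2, we obtain

$$\omega^j\ge\frac{c_0}{40^{1/q}C^2}\cdot\frac{\sqrt k}{\log k}.$$

Take $j$-th roots and let $j\to\infty$. Since $k=\lfloor\kappa^{2j}\rfloor$, the right side tends to $\kappa$. Hence $\omega\ge\kappa$. For $d=d_{\rm logHS}$, Theorem 2 supplies the reverse inequality. ∎

## S3 Proof of Theorem 5

Use the notation of Step 1 in Section S1, with $\gamma=0$. Put

$$g(t)=\frac{t/2}{\sinh(t/2)},\qquad\delta=L_{\log A}-R_{\log A},\qquad\tilde\delta=L_{\log\tilde A}-R_{\log\tilde A}.$$

Then $\varphi(a,b)=g(\log a-\log b)$. By (7), the derivative of $X\mapsto\log(Te^XT^*)$ at $\log A$ is

$$M=g(\tilde\delta)\,g(\delta)^{-1},$$

followed by an orthogonal conjugation. Thus $\omega_p(\kappa)$ is the supremum, over all $A$ and admissible $T$, of the norm of $M$ on symmetric matrices with the norm $\|\cdot\|_p$.

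### Lower bounds

Let $\triangle$ be the map that sets all entries above the diagonal to zero. Let $\tau_p$ be the supremum over $n$ of its norm on real $n\times n$ matrices with the norm $\|\cdot\|_p$.

In dimension $2n$, take $A={\rm diag}(e^r,e^{2r},\dots,e^{2nr})$ and $T={\rm diag}(t_i)$, where $t_i=\kappa$ for odd $i$ and $t_i=1$ for even $i$. For $i>j$, the map $M$ multiplies the entries $(i,j)$ and $(j,i)$ by

$$\frac{g\big((i-j)r+2\log(t_i/t_j)\big)}{g((i-j)r)},$$

which tends to $t_j/t_i$ as $r\to\infty$.

Given an $n\times n$ matrix $W$, define $Y_{2a,2b-1}=Y_{2b-1,2a}=W_{ab}$, with all other entries zero. Then $\|Y\|_p=2^{1/p}\|W\|_p$. The limiting map multiplies $W_{ab}$ by $\kappa$ if $a\ge b$ and by $\kappa^{-1}$ otherwise. That is, it replaces $W$ by $\kappa^{-1}W+(\kappa-\kappa^{-1})\triangle W$. Consequently,

$$\omega_p(\kappa)\ge(\kappa-\kappa^{-1})\tau_p-\kappa^{-1}.\tag{16}$$

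For $p=1$ and $p=\infty$, the norm of $\triangle$ on $n\times n$ matrices has order $\log n$ [14]. This proves part 1.

Now let $1<p<\infty$ with $p\ne2$, and let $W=\begin{pmatrix}1&0\\1&1\end{pmatrix}$. The derivative of $\|W+se_{12}\|_p^p$ at $s=0$ is

$$p\big[(WW^T)^{p/2-1}W\big]_{12}=p\big[(WW^T)^{p/2-1}\big]_{12}.$$

This is nonzero, since no nonzero power of a nondiagonal positive definite matrix is diagonal. Hence $\|W+se_{12}\|_p<\|W\|_p$ for some $s$, and so $\tau_p>1$.

By (16), $\omega_p(\kappa^j)>\kappa^j$ for large $j$. By the singular value decomposition, a matrix of condition number at most $\kappa^j$ is a product of $j$ matrices of condition number at most $\kappa$. Thus $\omega_p(\kappa^j)\le\omega_p(\kappa)^j$, and therefore $\omega_p(\kappa)>\kappa$.

### Upper bound

For a continuous function $f:\mathbb R\to\mathbb R$, let $\|f\|_{\mathcal M}$ be $\sup|f|$ plus the supremum of its total variations on the intervals $\pm[s,2s]$, $s>0$. We use Bourgain's Marcinkiewicz theorem ([4]; see also [5, Theorem 1.1]). For $1<p<\infty$, there is a constant $M_p$, independent of the matrix size, such that

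$$\big\|[f(x_i-x_j)Z_{ij}]\big\|_p\le M_p\|f\|_{\mathcal M}\|Z\|_p.\tag{17}$$

The cited statement concerns distinct integers $x_i$. Dilation invariance of $\|\cdot\|_{\mathcal M}$ extends it to distinct rationals, and continuity extends it to all real $x_i$. In particular, it bounds the norms of $f(\delta)$ and $f(\tilde\delta)$.

Let $\psi_0$ be even, equal to $1$ on $[0,1]$, linear on $[1,2]$, and zero on $[2,\infty)$. For $k\ge1$, put $\psi_k(t)=\psi_0(2^{-k}t)-\psi_0(2^{1-k}t)$. Then $\sum_{k\ge0}\psi_k=1$, and for $k\ge1$ the function $\psi_k$ is supported on $2^{k-1}\le|t|\le2^{k+1}$.

Let $\lambda_k=\exp(2^{k-2})$, and let $\epsilon_k$ be independent uniform signs. Define

$$a_\epsilon=\sum_{k\ge0}\epsilon_k2^{-k}\psi_k\,g,\qquad b_\epsilon=\sum_{k\ge0}\epsilon_k2^{-k}\lambda_k\psi_k\,g,$$

$$m_\epsilon(t)=\sum_{k\ge0}\frac{\epsilon_k2^k}{g(t)\,(2\cosh(t/2)+\lambda_k)}.$$

We claim that $e^{\pm t/2}a_\epsilon(t)$, $b_\epsilon$ and $m_\epsilon$ have $\mathcal M$-norm at most an absolute constant $c_1$, for all choices of signs. Write $g(t)=h(|t|)e^{-|t|/2}$, where $h(s)=s/(1-e^{-s})$. The function $h$ is increasing, and $\max\{1,s\}\le h(s)\le1+s$.

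On the support of $\psi_k$, the factors

$$2^{-k}h(|t|),\qquad e^{(\pm t-|t|)/2},\qquad\lambda_ke^{-|t|/2}$$

are bounded by $3$, $1$ and $2$, respectively. Each is monotone on each half-line. The variation of $\psi_k$ on a half-line is at most $2$, and each interval $\pm[s,2s]$ meets at most four of the supports. This proves the claim for $e^{\pm t/2}a_\epsilon$ and $b_\epsilon$.

Up to sign, the $k$-th term of $m_\epsilon$ is

$$\frac{2^k}{h(|t|)}\cdot\frac1{1+e^{-|t|}+\lambda_ke^{-|t|/2}}.$$

Both factors are positive and monotone in $|t|$. Put $s_+=\max\{1,s\}$. On $\pm[s,2s]$, the supremum and the variation of this term are each at most

$$2\cdot\frac{2^k}{s_+}\min\{1,\exp(s-2^{k-2})\}.$$

These bounds sum to at most $32$ over those $k$ with $2^k\le8s_+$. Over the remaining $k$, they sum to at most $\sum_k2^{k+1}\exp(-2^{k-3})<\infty$. The series thus converges locally uniformly, and the claim follows.

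Averaging over the signs removes all cross terms, so

$$\mathbb E\Big[\big(a_\epsilon(\tilde\delta)\,2\cosh(\delta/2)+b_\epsilon(\tilde\delta)\big)\,m_\epsilon(\delta)\Big]=\sum_k\psi_k(\tilde\delta)\,g(\tilde\delta)\,g(\delta)^{-1}=M.\tag{18}$$

Furthermore,

$$a_\epsilon(\tilde\delta)\,2\cosh(\delta/2)=\sum_\pm\big[a_\epsilon(\tilde\delta)e^{\pm\tilde\delta/2}\big]\big[e^{\mp\tilde\delta/2}e^{\pm\delta/2}\big].$$

The second bracket is the map $Z\mapsto QZQ^{-1}$, where $Q$ is either $\tilde A^{1/2}A^{-1/2}=U^*T$ or its inverse transpose. Both matrices have condition number $\kappa(T)$, so this map has norm at most $\kappa(T)$ in every Schatten norm. By (17) and (18),

$$\|M\|_{p\to p}\le(c_1M_p)^2\,(2\kappa(T)+1)\le3(c_1M_p)^2\kappa.$$

This completes part 2. ∎
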